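# Local Convergence of Generalized Gradient and Projection Methods for Subanalytic Feasibility Problems in the Full Relaxation Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Mehrez proved that a generalized gradient method solves a locally Lipschitz system of inequalities if the envelope is convex and globally Lipschitz, the functionals are regular at the iterates, and the solution set has an interior point. We show that all these hypotheses can be dropped when the functionals are subanalytic and the method starts near a solution. Relaxation factors may range over any compact subinterval of $(0,2)$, as in the convex theory, and the bound $2$ is sharp. The weights may be proper or almost cyclic, and the iterates converge at a polynomial rate. In particular, alternating, cyclic and simultaneous relaxed projections onto closed subanalytic sets converge locally to a common point, with no transversality or regularity assumption.

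**Keywords:** Locally Lipschitz feasibility problem, generalized gradient method, projection method, subanalytic function, Fejér monotonicity.

## 1. Introduction

Consider a finite system
$$f_i(x)\le 0,\qquad (i\in I),\tag{1}$$
of locally Lipschitz functionals on $\mathbb R^n$, with nonempty solution set $C$. Let $f=\max_i f_i$ be the *envelope*, $f^+=\max(f,0)$ and $I(x)=\{i: f_i(x)=f(x)\}$. Write $\partial$ for the Clarke generalized gradient. Butnariu and Mehrez [5] studied the sequences
$$x^{k+1}=x^k-\lambda_k\sum_i w_k(i)\,\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k),\tag{2}$$
where the weights $w_k(i)\ge0$ sum to $1$ and are *proper* (they vanish outside $I(x^k)$), and
$$f^+(x^k)\le\lambda_kM^2\le 2f^+(x^k).\tag{3}$$
We use their name, *SMFR algorithms*, for these sequences. Their main theorem gives convergence to a solution if $f$ is convex with global Lipschitz constant $M$, the active functionals are regular at the iterates, and $\operatorname{Int}C\ne\emptyset$. They point to the convexity of $f$ as a restriction to be weakened.

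Later work has gone in three directions.

* Butnariu, Censor, Gurfil and Hadar [4] localized the Lipschitz condition for convex problems. Censor and Reem [6] treated zero-convex functionals, for which $C$ is still convex.
* For nonconvex $f$, steps proportional to $f^+$, which go back to Polyak [22], converge locally under an error bound $f^+\ge\mu\operatorname{dist}(\cdot,C)$ together with weak convexity [12] or a uniform semismoothness condition along $C$ [7]. The latter appears to be the closest published result.
* For general locally Lipschitz semialgebraic functions, bounded subgradient sequences converge if the step sizes are of order $1/k$ [17, 8]. This does not cover (3).

The situation for projection methods is similar. Alternating projections between two semialgebraic sets locally approach the intersection [14]. Convergence of the iterates is proved in [14] under transversality, and in [20] for subanalytic sets under Hölder regularity. Attouch, Bolte and Svaiter [1] treat under-relaxed averaged projections.

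Here we assume only that the $f_i$ are subanalytic. This covers semialgebraic functionals and all those built from real analytic ones by sums, products, maxima, minima and Euclidean norms. We obtain local convergence, with a rate, without reducing the range of the relaxation parameters.

The convex theory rests on the inequality
$$\tfrac12\|x-\lambda\xi-z\|^2\le\tfrac12\|x-z\|^2-\big(\lambda f(x)-\tfrac12\lambda^2\|\xi\|^2\big),\qquad z\in C.$$
We replace $\frac12\|x-z\|^2$ by a nearby function $V$ for which $\omega=\langle\nabla V(x),\xi\rangle/f(x)$ is at least about $1$. Together with a Lipschitz bound on $\nabla V$, this would handle only small relaxation factors. The main point is that the curvature of $V$, at the scale of the step, is at most about the *same* number $\omega$. The bracket above is then essentially multiplied by $\omega$, and the threshold $2$ survives.

Vector fields along which subanalytic functions have bounded logarithmic derivatives come from the theory of Lipschitz stratifications of Mostowski, Parusiński [21] and Nguyen and Valette [19]. That theory was applied to subgradient sequences in [17]. Radial deformations which do not increase the order of magnitude of given functions occur in Valette's Lipschitz conic structure [24]. We need such a field to be a gradient with a sharp one-sided Hessian bound, and we construct it directly.

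## 2. Statement of results

Throughout, **the $f_i$ are locally Lipschitz and subanalytic**. We allow a separate relaxation parameter for each constraint:
$$x^{k+1}=x^k-\sum_i w_k(i)\lambda_{k,i}\,\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k).\tag{4}$$
Here $w_k$ is any weight function, $\lambda_{k,i}\ge0$, and $\lambda_{k,i}=0$ if $f_i(x^k)\le0$. Put $g_k=\sum_iw_k(i)\lambda_{k,i}f_i^+(x^k)$. We impose an upper and a lower bound on the steps:
$$\lambda_{k,i}\|\xi_i^k\|^2\le(2-\delta)f_i^+(x^k)\quad\text{whenever }w_k(i)>0,\tag{5}$$
$$g_k+\dots+g_{k+s-1}\ge c\,f^+(x^k)^2\quad\text{for all $k$, with fixed }c>0,\ s\ge1.\tag{6}$$

**THEOREM 1.** *Let $z\in C$.*

*(a) For every $\delta\in(0,1]$ there are a neighborhood $U$ of $z$ and constants $B,\beta,\gamma>0$ with the following property. Every sequence (4) which starts in $U$ and satisfies (5) and (6) converges to a point $x^*\in C$, and*
$$\sum_k f^+(x^k)^2<\infty,\qquad \|x^k-x^*\|\le B f^+(x^k)^\beta,\qquad \|x^k-x^*\|=O(k^{-\gamma}).$$

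*(b) Suppose that there are a unit vector $e$ and $m>0$ such that $\langle e,\xi\rangle\ge m$ whenever $x$ is near $z$, $f_i(x)>0$ and $\xi\in\partial f_i(x)$. Then local convergence to a point of $C$ also holds for $\delta=0$.*

For the algorithms of [5] this gives the following.

**COROLLARY 1.** *(a) Let $z\in C$. Let $L$ bound $\|\xi\|$ for $\xi\in\partial f_i(x)$, $i\in I(x)$ and $x\notin C$ near $z$, and let $M>L$. Every SMFR algorithm which starts close enough to $z$, or has $z$ as a cluster point, converges to a solution at a polynomial rate. Under the condition of Theorem 1(b), convergence also holds for $M=L$.*

*(b) Let $b>0$. Suppose that $\{f\le b+1\}$ is bounded and that $0\notin\operatorname{conv}\bigcup_{i\in I(x)}\partial f_i(x)$ whenever $0<f(x)\le b+1$. Then, for all sufficiently large $M$, every SMFR algorithm with $f(x^0)\le b$ converges to a solution at a polynomial rate.*

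If the active functionals are regular, any Lipschitz constant of $f$ near $z$ can serve as $L$. Thus (a) keeps the whole interval (3).

Call the weights *almost cyclic* if, for some $s$ and $c'>0$, each index receives weight at least $c'$ once in any $s$ consecutive steps.

**COROLLARY 2.** *Let $Q_i$, $(i\in I)$, be closed subanalytic sets with a common point $z$, and let $\delta\in(0,1]$. Consider*
$$x^{k+1}=x^k+\sum_iw_k(i)\mu_{k,i}(y_i^k-x^k),\qquad \mu_{k,i}\in[\delta,2-\delta],$$
*where $y^k_i$ is any nearest point to $x^k$ in $Q_i$. Suppose that the weights are almost cyclic, or are concentrated on the most distant sets. If $x^0$ is close enough to $z$, the sequence converges to a point of $\bigcap_iQ_i$ at a polynomial rate.*

These results rest on the next theorem. *Definable* means globally subanalytic, and balls $B(a,R)$ are open.

**THEOREM 2.** *Let $K\subset C$ be compact and definable. There is a constant $A$ such that, for each $\varepsilon\in(0,\frac14]$, there is a definable $R:K\to(0,1]$ with the following property. For each $a\in K$ there is a function $V$ on $B(a,R(a))$, with $A$-Lipschitz gradient, such that*
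$$V(a)=0,\qquad\|\nabla V(x)-(x-a)\|\le\varepsilon\|x-a\|.\tag{7}$$
*Moreover, let $x,x'$ lie in this ball, $f_i(x)>0$, $\xi\in\partial f_i(x)$ and $\omega=\langle\nabla V(x),\xi\rangle/f_i(x)$. Then $\omega\ge1-\varepsilon$, and*
$$V(x')\le V(x)+\langle\nabla V(x),x'-x\rangle+(1+\varepsilon)\frac\omega2\|x'-x\|^2\quad\text{if }\|x'-x\|>\varepsilon f_i(x).\tag{8}$$

Section 3 deduces Theorem 1 and the corollaries from Theorem 2, which is proved in Section 4.

## 3. Proof of Theorem 1

Let $K=\{a\in C:\|a-z\|\le1\}$, and let $L$ be a Lipschitz constant of all $f_i$ on $B(z,3)$. Apply Theorem 2 with $\varepsilon$ so small that $\varepsilon AL\le\frac14$. By (7),
$$\tfrac14\|x-a\|^2\le V(x)\le\tfrac34\|x-a\|^2 .$$

**LEMMA 1.** *Let $\delta\in[0,1]$, $a\in K$ and $\|x-a\|<R(a)/7$. Let $x'=x-\sum w_i\lambda_i\xi_i$ be a step (4) satisfying (5). Then $x'\in B(a,R(a))$ and*
$$V(x')\le V(x)-\big[1-(1+\varepsilon)(1-\tfrac\delta2)\big]\sum_iw_i\lambda_i\langle\nabla V(x),\xi_i\rangle.\tag{9}$$

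*Proof.* Keep only the indices with $w_i\lambda_i>0$. Write $f_i=f_i(x)$, and let $\omega_i$ be as in Theorem 2. Since $\omega_i\ge1-\varepsilon$,
$$\lambda_i\|\xi_i\|\le \frac{2f_i}{\|\xi_i\|}\le\frac{2\|\nabla V(x)\|}{1-\varepsilon}\le6\|x-a\|.$$
This proves the first assertion.

Let $\rho=\|x'-x\|$ and $J=\{i:\varepsilon f_i<\rho\}$. We have $\rho^2\le\sum w_i\lambda_i\|\xi_i\|\rho$. Bound $\lambda_i\|\xi_i\|\rho$ by $\frac12(\lambda_i^2\|\xi_i\|^2+\rho^2)$ for $i\in J$, and by $\varepsilon L\lambda_if_i$ for $i\notin J$. With (5), this gives
$$\tfrac12\rho^2\le(1-\tfrac\delta2)\sum_{i\in J}w_i\lambda_if_i+\varepsilon L\sum_{i\notin J}w_i\lambda_if_i.$$

By (8) and the Lipschitz bound on $\nabla V$,
$$V(x')-V(x)-\langle\nabla V(x),x'-x\rangle\le\tfrac12\mu\rho^2,$$
where $\mu$ is the smallest of $A$ and the numbers $(1+\varepsilon)\omega_i$, $i\in J$. For every $i$ we have $\varepsilon AL\le\frac14\le(1+\varepsilon)(1-\frac\delta2)\omega_i$. Hence
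$$\tfrac12\mu\rho^2\le(1+\varepsilon)(1-\tfrac\delta2)\sum_i w_i\lambda_if_i\omega_i,$$
which is (9). □

**LEMMA 2.** *Let $K$ be compact, definable and nonempty, and let $R$ be positive and definable on $K$. There are $B_0,\beta_0>0$ such that, for each $x$ close enough to $K$, some $a\in K$ satisfies*
$$\|x-a\|<R(a)/14,\qquad\|x-a\|\le B_0\operatorname{dist}(x,K)^{\beta_0}.$$

*Proof.* We use induction on $\dim K$. The closure $K_1$ of the set of discontinuities of $R$ has smaller dimension than $K$. If $K_1$ is empty, then $R$ is bounded below and a nearest point serves.

Otherwise, the minimum of $R$ on $\{a\in K:\operatorname{dist}(a,K_1)\ge t\}$ is a positive definable function of $t>0$. Hence $R(a)\ge c_1\operatorname{dist}(a,K_1)^N$ for some $c_1>0$ and $N\ge1$. Let $a$ be a nearest point to $x$ in $K$. If $\|x-a\|<R(a)/14$, we are done. If not, then $\operatorname{dist}(x,K_1)=O(\operatorname{dist}(x,K)^{1/N})$, and we apply the induction hypothesis to $K_1$. □

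*Proof of (a).* Take also $\varepsilon\le\delta/8$. Then (9) gives $V(x^{k+1})\le V(x^k)-\frac\delta4g_k$. By induction, if $a\in K$ and $\|x^k-a\|<R(a)/14$, then
$$\|x^l-a\|\le2\|x^k-a\|\quad(l\ge k),\qquad T_k:=\sum_{l\ge k}g_l\le\frac3\delta\|x^k-a\|^2.\tag{10}$$
Apply this with $a=z$, $k=0$ and $U$ a small ball. The sequence stays near $z$, and (6) gives $\sum f^+(x^k)^2<\infty$. It therefore has a cluster point $x^*\in K$. By (10) with $a=x^*$, it converges to $x^*$.

Near $z$, the Łojasiewicz inequality bounds $\operatorname{dist}(x,K)$ by a constant times a positive power of $f^+(x)$. Choose $a$ for $x^k$ by Lemma 2. Then (10) yields $B>0$ and $\beta\in(0,\frac12]$ such that
$$\|x^k-x^*\|\le Bf^+(x^k)^\beta,\qquad T_k\le Bf^+(x^k)^{2\beta}.$$
By (6), $T_k-T_{k+s}\ge c(T_k/B)^{1/\beta}$. Since $T_k$ is nonincreasing, it follows that $T_k=O(k^{-\beta/(1-\beta)})$. Finally $cf^+(x^k)^2\le T_k$, so the rate holds with $\gamma=\beta^2/(2-2\beta)$. □

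*Proof of (b).* Take $a=z$ and $\varepsilon\le m/(20L)$. Choose $\eta>0$ so that $35\eta<R(z)$ and the hypothesis of (b) holds on $B(z,5\eta)$. Put $W(x)=V(x)+\eta\langle e,x-z\rangle$.

If $W(x)\le\eta^2$, then $\|x-z\|<5\eta$, and (9) with $\delta=0$ gives
$$W(x')-W(x)\le(10\varepsilon L\eta-\eta m)\sum_i w_i\lambda_i\le-\tfrac12\eta m\sum_i w_i\lambda_i .$$
So $W(x^0)\le\eta^2$ implies $\sum_{k,i}w_k(i)\lambda_{k,i}<\infty$. The sequence then has finite length, and $g_k\to0$. By (6), its limit lies in $C$. □

Both arguments keep the sequence in an arbitrarily small neighborhood of $z$ without using (6). They use (5) only at iterates in that neighborhood.

*Proof of Corollary 1.* (a) Near $z$, condition (3) implies (5) with $\delta=\min(1,2-2L^2/M^2)$. It also implies (6) with $s=1$. Apply Theorem 1 to the sequence or to one of its tails.

(b) Let $L$ be a Lipschitz constant of the $f_i$ near $S=\{f\le b+1\}$. For $M\ge2L$, condition (5) holds there with $\delta=1$. By Theorem 1 and compactness of $C$, there is $\varepsilon_0>0$, independent of $M$, such that every SMFR algorithm entering $\{f\le\varepsilon_0\}$ converges as asserted.

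Suppose that, for arbitrarily large $M$, some sequence with $f(x^0)\le b$ never enters this set. Interpolate it linearly with time steps $\lambda_k$, stopping when it leaves $S$. The map $D(x)=\operatorname{conv}\bigcup_{i\in I(x)}\partial f_i(x)$ is upper semicontinuous with compact convex values. As $M\to\infty$, a subsequence of these curves therefore converges to a solution of $\dot x\in-D(x)$ with $f\ge\varepsilon_0$ [2, Chapter 1]. This solution is defined for all times or until $f$ reaches $b+1$.

For almost every time, $(f_i\circ x)'=\langle\xi,\dot x\rangle$ for all $\xi\in\partial f_i(x)$ [11, Theorem 5.8], and $(f\circ x)'=(f_i\circ x)'$ for $i\in I(x)$. Thus $(f\circ x)'=-\|\dot x\|^2$. This is bounded above by a negative constant on $\{\varepsilon_0\le f\le b+1\}$, so both alternatives are impossible. □

*Proof of Corollary 2.* Take $f_i=\operatorname{dist}(\cdot,Q_i)$. For $x^k\notin Q_i$, the unit vector $(x^k-y_i^k)/f_i(x^k)$ belongs to $\partial f_i(x^k)$. So the iteration is (4) with $\lambda_{k,i}=\mu_{k,i}f_i(x^k)$, and (5) holds.

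For proper weights, (6) is immediate. For almost cyclic weights, take $i\in I(x^k)$ and $l\in[k,k+s)$ with $w_l(i)\ge c'$. Then $g_l\ge c'\delta f_i(x^l)^2$. Also $\|x^{j+1}-x^j\|^2\le2g_j$ for all $j$, by (5). Hence
$$f(x^k)\le (g_l/c'\delta)^{1/2}+\sum_{j=k}^{l-1}(2g_j)^{1/2},$$
which implies (6). □

## 4. Proof of Theorem 2

### 4.1. Conventions and known facts

Composing with the projection onto a large cube, we may assume that the $f_i$ are definable and Lipschitz on $\mathbb R^n$. Put $h_i(x)=f_i^+(a+x)$, so that $h_i(0)=0$.

**All objects below depend on the parameter $a\in K$, which we suppress.** Definability is joint in $a$ and the other variables. Closures, dimensions and derivatives are taken for fixed $a$. All constants are independent of $a$.

We use smooth cell decomposition [13] and two further results.

**Preparation** (Lion and Rolin [18], Parusiński [21]; see [10, Theorem 2.4]). Let finitely many definable functions and subsets of a definable set $Z\subset\mathbb R^N\times\mathbb R$ be given. Then $Z$ has a finite partition, compatible with the subsets, into cylinders of two kinds.

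* A *thin* cylinder is a graph $r=\theta(y)$.
* A *fat* cylinder is a band $b_1(y)<r<b_2(y)$. It has a definable center $\theta(y)$ whose graph misses the band, and either $\theta\equiv0$ or $\frac12\le r/\theta\le2$ on the band. On it, each given function has the form
$$m_0\,U(m_1,\dots,m_l),\qquad m_j=c_j(y)|r-\theta(y)|^{q_j}.\tag{11}$$
Here the $c_j$ are definable, the $q_j$ are rational, and $m_1,\dots,m_l$ are bounded. The function $U$ is analytic and nonzero near the closure of the range of $(m_1,\dots,m_l)$.

**Sheets** (the L-regular decomposition with parameters of Kurdyka and Parusiński [16]). Every definable subset of $\mathbb R^n$ is a finite union of *sheets*. A $k$-dimensional sheet is, in suitable orthonormal coordinates, the graph of a definable Lipschitz map over an open subset of $\mathbb R^k$. It may be empty for some values of $a$.

**LEMMA 3** (compare [21, 19]). *Let $g$ be definable on an open set $\Omega\subset\mathbb R^k$. There is an open definable $\Omega_0\subset\Omega$, with $\dim(\Omega\setminus\Omega_0)<k$, on which $g$ is smooth and*
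$$\|\nabla g\|\le \mathrm{const}\cdot|g|/\operatorname{dist}(\cdot,\mathbb R^k\setminus\Omega_0).$$

*Proof.* Prepare $g$ with respect to each coordinate $r$ in turn. On fat cylinders, (11) gives $|\partial_rg|\le\mathrm{const}\cdot|g|/|r-\theta|$. Remove the closures of the thin cylinders, of the graphs of the centers, and of the set where $g$ is not smooth. □

### 4.2. Radial vectors

A *test system* $\mathcal H$ on a definable set consists of a finite partition into definable $C^1$ manifolds, called *pieces*, and a finite list of positive definable $C^1$ functions on each piece, called *tests*. The constant $1$ is always a test. We say that $\mathcal H$ *contains* a function $g$ if the domain of $g$ is a union of pieces, on each of which either $g\equiv0$ or $|g|$ is a test. A *refinement* has a finer partition and retains all tests.

For a vector $\zeta$ tangent to the piece through $x$, and a test $g$, put
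$$\zeta[g]=dg(x)\zeta/g(x).$$

We consider families of points and vectors, with no regularity, indexed by a set that carries a gauge $t\ge0$. The value of $a$ is part of the index. The symbols $O$ and $o$ refer to $t\to0$. Implications between such relations are meant along every sequence of indices with $t\to0$, and we pass to subsequences freely.

A family $(x,\zeta)$ is *$\mathcal H$-radial* if $\zeta$ is tangent to the piece through $x$ and, for all tests $g,h$ on that piece,
$$\zeta[g]=O(1),\qquad\text{and}\qquad g=O(h)\ \Longrightarrow\ \zeta[g]\ge\zeta[h]-o(1).$$
The model is the vector $t\gamma'(t)$ along a definable curve $\gamma$, for which $\zeta[g]$ tends to the order of vanishing of $g\circ\gamma$.

The following facts are immediate.

* Convex combinations of radial vectors at the same points are radial.
* A family which is radial for a refinement of $\mathcal H$ is $\mathcal H$-radial.
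* If $g$ is bounded and contained in $\mathcal H$, then $dg\,\zeta=o(1)$. Indeed, along a subsequence either $g\to0$, or $|g|$ is comparable to $1$.
* There are a constant $K_0$ and a positive nondecreasing function $\alpha(t)\to0$ such that, for small $t$ and all tests $g,h$,
$$|\zeta[g]|\le K_0,\qquad g\le h/\alpha\ \Longrightarrow\ \zeta[g]\ge\zeta[h]-\alpha.\tag{12}$$

Let $\zeta$ be radial at $y$. Let some of the tests $\sigma_j$ be designated as *scales*, and let $r$ be a family of positive numbers. A bounded family $w$ is *admissible for $r$* if, for all $j$,
$$\sigma_j=O(r)\ \Rightarrow\ w\le\zeta[\sigma_j]+o(1),\qquad r=O(\sigma_j)\ \Rightarrow\ w\ge\zeta[\sigma_j]-o(1).$$
A variant of McShane's extension formula provides such families.

**LEMMA 4.** *If $\kappa>0$, $\kappa\to0$ and $\kappa\log(1/\alpha)\to\infty$, then*
$$w=\min\Big\{K_0,\ \min_j\big(\zeta[\sigma_j]+\kappa\log^+(\sigma_j/r)\big)\Big\}$$
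*is admissible for $r$. Moreover, $r=O(g)$ implies $w\ge\zeta[g]-o(1)$ for every test $g$.*

*Proof.* Boundedness and the upper estimate are clear. Let $r=O(g)$. For each $j$, either $\sigma_j\le g/\alpha$, and then $\zeta[\sigma_j]\ge\zeta[g]-\alpha$, or
$$\kappa\log^+(\sigma_j/r)\ge\kappa(\log(1/\alpha)-O(1))\to\infty .$$
Also $K_0\ge\zeta[g]$. □

**LEMMA 5.** *Let $\mathcal H$ be a test system on $Z\subset\mathbb R^N\times\mathbb R$. There is a test system $\mathcal H'$, with scales, on the projection of $Z$ to $\mathbb R^N$ with the following property. For every family $(y,r)\in Z$ and every $\mathcal H'$-radial family $\zeta$ at $y$, there is $\tau$ such that $(\zeta,\tau)$ is $\mathcal H$-radial at $(y,r)$. If $r>0$ on $Z$ and $w$ is admissible for $r$, one can take $\tau=(w+o(1))r$.*

*Proof.* Prepare all quotients of tests, compatibly with the pieces. Choose $\mathcal H'$ so that the bases of the cylinders are unions of pieces and the finite boundaries $b_1,b_2$ are $C^1$ on the pieces. Let it contain all functions $\theta$ and $c_j$, and the quotients on thin cylinders, regarded as functions of $y$. The scales are $1$, the nonzero $|\theta|$, and the functions $|c_j|^{-1/q_j}$ with $c_jq_j\neq0$.

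On a thin cylinder, take $\tau=d\theta\,\zeta$. The lifted family is radial. If $r>0$, then $r$ is itself a scale, so $\tau/r=w+o(1)$.

On a fat cylinder, put $s=|r-\theta|$. Choose $w'$ admissible for $s$ by Lemma 4, and take
$$\tau=d\theta\,\zeta+w'(r-\theta).$$
The vector $(\zeta,\tau)$ is tangent to the cylinder over the piece of $y$, and $(\zeta,\tau)[s]=w'$.

Up to sign, every nonzero monomial in (11) is a test of $\mathcal H'$ or a power of $s/\sigma$ with $\sigma$ a scale. Its logarithmic derivative is therefore bounded. It is at least $-o(1)$ if the monomial is bounded, and at most $o(1)$ if the reciprocal is bounded. In particular, $m_1,\dots,m_l$ have derivatives $o(1)$, so $U(m_1,\dots,m_l)$ has logarithmic derivative $o(1)$. Applying this to the quotients of tests shows that $(\zeta,\tau)$ is radial.

For the last assertion, choose $w'=w$ if $\theta\equiv0$. Otherwise $r$ and $\theta$ are comparable, so $w=\zeta[\theta]+o(1)$, and
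$$\tau=\zeta[\theta]\,r+(w'-\zeta[\theta])(r-\theta).$$
Along a subsequence, either $s=o(r)$, or $s$ is comparable to $\theta$ and $w'-\zeta[\theta]=o(1)$. In both cases the last term is $o(r)$. □

**LEMMA 6.** *Let $G\subset\mathbb R^n$ be definable. Let $\mathcal H$ be a test system on $\mathbb R^n$ containing a finite set $\mathcal L$ of nonnegative Lipschitz functions. There is a test system $\mathcal H'$ on $G$, whose scales include $1$ and the positive restrictions of the members of $\mathcal L$, with the following property.*

*Let $\zeta$ be $\mathcal H'$-radial at $y\in G$, let $x\ne y$, and let $w$ be admissible for $r=\|x-y\|$. Then there is an $\mathcal H$-radial family $\zeta^*$ at $x$ with*
$$\zeta^*=\zeta+w(x-y)+o(r).\tag{13}$$
*For $h\in\mathcal L$ with $h(x)>0$, it satisfies*
$$h(x)=O(r)\ \Rightarrow\ \zeta^*[h]\ge w-o(1),\qquad r=o(h(x))\ \Rightarrow\ \zeta^*[h]=\zeta[h]+o(1).\tag{14}$$

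*Proof.* On $G\times(0,\infty)\times S^{n-1}$, consider $\Phi(y,r,u)=y+ru$. Choose a test system whose pieces are mapped by $\Phi$ into pieces of $\mathcal H$. Let it contain the pullbacks of the tests of $\mathcal H$, the function $r$, the coordinates of $u$, and $h(y)$ for $h\in\mathcal L$.

Eliminate the coordinates of $u$, and then $r$, by Lemma 5. Add the required scales. We obtain a radial lift $(\zeta,\tau,\upsilon)$ with $\tau=(w+o(1))r$. Since $u$ is bounded, $\upsilon=o(1)$. The image of this lift under $D\Phi$ is radial and satisfies (13).

To obtain (14), compare the test $h(x)$ with $r$ in the first case. In the second case compare it with $h(y)$, noting that $h(y)/h(x)\to1$. □

### 4.3. The construction

Write $d_Y=\operatorname{dist}(\cdot,Y)$, and let $\lambda_{\max}$ denote the largest eigenvalue.

**LEMMA 7.** *Let $Y\ni0$ be a closed definable set of dimension less than $n$, and let $\mathcal H,\mathcal L$ be as in Lemma 6. There is a definable $R(a)\in(0,1]$ such that, for small $t=\|x\|/R$, one can define a function $V$ and a vector field $\zeta$ with the following properties.*

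*(i) $V(0)=0$, the gradient $v=\nabla V$ is Lipschitz, $V$ is $C^2$ off $Y$, and $v(x)=x+o(\|x\|)$.*

*(ii) $\zeta$ is $\mathcal H$-radial, and $\|v-\zeta\|\le o(1)\,d_Y$.*

*(iii) Let $(\|x\|+\|p\|)/R\to0$, $p\notin Y$, $h\in\mathcal L$ and $h(x)>0$. If $\|x-p\|+h(x)=O(d_Y(p))$, then*
$$\lambda_{\max}(D^2V(p))\le\zeta(x)[h]+o(1).$$

*Proof.* Write $Y$ as the closure of a finite union of sheets. We use induction on their largest dimension $k$ and, for fixed $k$, on the number of sheets of that dimension.

*The case $k=0$.* Apply Lemma 6 with $G=\{0\}$ and the zero vector. Let $R$ be the smallest of the scales and of the norms of the nonzero points of $Y$. Then $w=1$ is admissible for $r=\|x\|$, and $d_Y(x)=\|x\|$ for small $t$. Take $V=\frac12\|x\|^2$ and $\zeta=\zeta^*$, with $\zeta(0)=0$. Properties (i) and (ii) hold.

In the situation of (iii), $h(0)=O(\|p\|)=o(R)$. A positive $h(0)$ would be a scale, and hence at least $R$. So $h(0)=0$ and $h(x)=O(r)$. Now (14) gives $\zeta[h]\ge1-o(1)$.

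Let now $k\geq1$, and let $G$ be a $k$-dimensional sheet, the graph of $\varphi$ over $\Omega$.

*Step 1: removing a sheet.* Take $\mathcal H'$ and the scales $\sigma_j$ from Lemma 6. Let $P(y)$ be the orthogonal projector onto the tangent space of $G$ at a smooth point $y$. Regard functions on $G$ as functions on $\Omega$.

Apply Lemma 3 to the entries of $D\varphi$ and $P$, to the tests of $\mathcal H$ and $\mathcal H'$, and to their partial derivatives of order at most $3$. Shrink the resulting set $\Omega_0$, by removing a set of dimension less than $k$, so that the graph over each of its components lies in one piece of $\mathcal H$ and in one piece of $\mathcal H'$.

Let $Y_1$ be the union of $\{0\}$, the closures of the other sheets, and the part of $\overline G$ not lying over $\Omega_0$. The induction hypothesis applies to $Y_1$. Put
$$\Gamma=Y\setminus Y_1,\qquad d=d_{Y_1}.$$
Since $\varphi$ is Lipschitz, every function $g$ to which we applied Lemma 3 satisfies
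$$\|\nabla g\|=O(|g|/d)\quad\text{on }\Gamma.\tag{15}$$
In particular, $D^j\varphi=O(d^{1-j})$ for $1\le j\le4$.

For a small constant $c_0$, let $T=\{x:\operatorname{dist}(x,\Gamma)<c_0d(x)\}$. By rescaling and the implicit function theorem, each $x\in T$ has a unique nearest point $y=\pi(x)\in\Gamma$, and $D^j\pi=O(d^{1-j})$ for $1\le j\le3$. Put $r(x)=\|x-y\|$. On $T$ we have $r=d_Y$. Also $d(y)$ is comparable to $d(x)$, and $\frac12\|x\|\le\|y\|\le2\|x\|$.

Let $\mathcal H_1$ be a test system which refines $\mathcal H$, refines $\mathcal H'$ on $G$, and makes $\Gamma$ a union of pieces. Let it contain $d$. On $\Gamma$, let it also contain the entries of $P$, and the first partial derivatives of these entries and of the scales. Applying the induction hypothesis to $Y_1$, $\mathcal H_1$ and $\mathcal L\cup\{d\}$, we obtain $R$, $V_1$, $v_1$ and $\zeta_1$.

Choose $K_0$ and $\alpha$ so that (12) holds for $\zeta_1$ and $\|v_1-\zeta_1\|\le\alpha d$. Replacing $\alpha(t)$ by $\alpha(2t)$, we may use the value of $\alpha$ at $x$ also at $\pi(x)$. Choose a smooth function $\ell$ of $\log(1/t)$, with bounded first two derivatives, such that $\ell\to\infty$ and $\ell=o(\log(1/\alpha))$. Then
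$$\alpha e^{2\ell}\to0,\qquad \nabla\ell=O(\|x\|^{-1}),\qquad D^2\ell=O(\|x\|^{-2}).\tag{16}$$

*Step 2: estimates on $\Gamma$.* Put $\eta=Pv_1$. Since $\zeta_1$ is tangent to $\Gamma$, both $\|\eta-\zeta_1\|$ and $\|\eta-v_1\|$ are at most $\alpha d$. By (15),
$$dg\,\eta=dg\,\zeta_1+O(\alpha|g|)\tag{17}$$
for every $g$ covered by (15). Hence $\eta$ is radial for both $\mathcal H$ and $\mathcal H'$. The entries of $P$ are bounded, so $Q:=DP[\eta]=o(1)$.

For a unit tangent vector $e$, symmetry of the second fundamental form gives $DP[e]\eta=Qe$. Therefore
$$D\eta\,e=PD^2V_1e+Qe+DP[e](v_1-\eta)=PD^2V_1e+o(1).\tag{18}$$
In particular, $D\eta$ is bounded.

Let $g$ be a scale or an entry of $P$. In the coordinates of $\Omega$,
$$\partial_l(dg\,\eta)=dg\,\partial_l\eta+d(\partial_lg)\,\eta=O(\|\nabla g\|),$$
because $\mathcal H_1$ contains $\partial_lg$ and (17) applies to it. Thus
$$DQ=O(1/d),\qquad\nabla(\eta[\sigma_j])=O(1/d).\tag{19}$$

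*Step 3: a model near $\Gamma$.* For $y\in\Gamma$ and $s>0$, put
$$w(y,s)=\min\Big\{K_0,\ \min_j\Big(\eta[\sigma_j]+\frac{\log^+(\sigma_j/s)}{\ell(y)}\Big)\Big\}.$$
This function is nonincreasing in $s$ and $(1/\ell)$-Lipschitz in $\log s$. By (15), (16) and (19), it is locally $O(1/d)$-Lipschitz in $y$, uniformly in $s$. Here we use that $\log^+(\sigma_j/s)/\ell$ is bounded wherever the $j$-th term attains the minimum.

Write $w(x)=w(\pi x,r(x))$. By (17), it differs by $o(1)$ from the family of Lemma 4 formed with $\zeta_1(y)$. So $w(x)$ is admissible for $r$ with respect to $\eta$. Since $r=O(d)$, Lemma 4 also gives
$$w(x)\ge\zeta_1(y)[d]-o(1).\tag{20}$$

Let $\Delta$ be a regularized distance to $Y_1$ [23, Chapter VI]. It is comparable to $d$, and $D^j\Delta=O(d^{1-j})$. We work in the region $r<2e^{-\ell}\Delta$, where $r=o(d)$.

There, $w(x)$ has Lipschitz constant $o(1/r)$ on $B(x,r/2)$. Mollifying it at the variable scale $r(x)/2$ gives a $C^2$ function $\tilde w$ off $\Gamma$ with
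$$\tilde w=w+o(1),\qquad\nabla\tilde w=o(1/r),\qquad D^2\tilde w=o(1/r^2).$$
Define
$$V_2(x)=V_1(\pi x)+\tfrac12\tilde w(x)\,r^2,$$
the last term being $0$ on $\Gamma$.

Differentiating the identity $P(\pi x)(x-\pi x)=0$ gives $D\pi=(I-S)^{-1}P$, where $Se=DP[Pe](x-y)$. The operator $S$ is symmetric and satisfies $S=PSP$, $S=O(r/d)$ and $DS=O(1/d)$. Since $S\eta=Q(x-y)$,
$$\nabla(V_1\circ\pi)(x)=\eta(y)+(I-S)^{-1}Q(y)(x-y).$$
Differentiate once more, using (18), (19) and $Q=o(1)$. The gradient of $r^2/2$ is $x-y$, and its Hessian is $I-P+o(1)$. We obtain, off $\Gamma$,
$$\nabla V_2=\eta(y)+w(x)(x-y)+o(r),\tag{21}$$
$$D^2V_2=PD^2V_1(y)P+w(x)(I-P)+o(1).\tag{22}$$
So $\nabla V_2$ extends across $\Gamma$ as a locally Lipschitz map, equal to $\eta$ on $\Gamma$.

Let $\zeta^*(x)$ be given by Lemma 6 for the vector $\eta(y)$ and the family $w(x)$. On $\Gamma$, put $\zeta^*=\eta$. By (13) and (21), $\nabla V_2=\zeta^*+o(r)$.

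*Step 4: gluing.* Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\chi=\chi_0\big(\ell^{-1}\log(\Delta/r)\big)\quad\text{on }T\setminus\Gamma,$$
with $\chi=1$ on $\Gamma$ and $\chi=0$ off $T$. By (16), $\nabla\chi=o(1/r)$ and $D^2\chi=o(1/r^2)$. Define
$$V=\chi V_2+(1-\chi)V_1,\qquad\zeta=\chi\zeta^*+(1-\chi)\zeta_1.$$

Where $\chi>0$, the bound $\|v_1(y)-\eta(y)\|\le\alpha d$ gives
$$V_2-V_1=O(r^2+\alpha dr),\qquad\nabla(V_2-V_1)=O(r+\alpha d).$$
Where $0<\chi<1$, we have $r\ge e^{-2\ell}\Delta$, and hence $\alpha d=o(r)$. Consequently
$$v=\chi\nabla V_2+(1-\chi)v_1+o(r),\qquad D^2V=\chi D^2V_2+(1-\chi)D^2V_1+o(1),\tag{23}$$
the second formula holding off $Y$. Also $V-V_1=o(d^2)$ and $v-v_1=o(d)$.

Thus $v-v_1$ is locally Lipschitz off $Y_1$, with a uniform constant, and extends by zero to $Y_1$. Since $d\le\|x\|$, property (i) follows.

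The field $\zeta$ is radial, being a convex combination of radial vectors. Where $\chi>0$, the estimate in (ii) follows from (23), because $d_Y=r$. Where $\chi=0$, we have $d=O(e^{\ell}d_Y)$, so $\|v_1-\zeta_1\|\le\alpha d\le o(1)d_Y$. This proves (ii).

*Step 5: proof of (iii).* Let $x,p,h$ be as in (iii). If $\chi(p)=0$, put $p_1=p$. Otherwise let $p_1$ be whichever of $p$ and $\pi p$ gives the larger value of $\lambda_{\max}(D^2V_1)$. Put $\Lambda=\lambda_{\max}(D^2V_1(p_1))$. By (22) and (23),
$$\lambda_{\max}(D^2V(p))\le\Lambda+\chi(p)\,(w(p)-\Lambda)^++o(1),\tag{24}$$
where the middle term is omitted if $\chi(p)=0$. Since $\|x-p_1\|+h(x)=O(d(p_1))$, the induction hypothesis gives
$$\zeta_1(x)[h]\ge\Lambda-o(1).\tag{25}$$

Suppose that $\chi(x)>0$, and let $y=\pi x$. We claim that
$$\zeta^*(x)[h]\ge\Lambda-o(1).\tag{26}$$
Note that $\|y-p_1\|$, $d(y)$ and $h(y)$ are all $O(d(p_1))$. Along a subsequence, one of two cases occurs.

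* *Case A: $h(x)=O(r(x))$.* By (14) and (20), $\zeta^*[h]\ge\zeta_1(y)[d]-o(1)$. The induction hypothesis for $y,p_1,d$ gives (26).
* *Case B: $r(x)=o(h(x))$, which includes $x\in\Gamma$.* By (14) and (17), $\zeta^*[h]=\zeta_1(y)[h]+o(1)$. The induction hypothesis for $y,p_1,h$ gives (26).

If $\chi(p)=0$, then (24)–(26) prove (iii).

Suppose that $\chi(p)>0$. Then $d_Y(p)=r(p)=o(d(p))$. Hence $x\in T$, and $r(x)$, $h(x)$ and $\|\pi x-\pi p\|$ are all $O(r(p))$. It follows that $\Delta(x)/\Delta(p)\to1$ and $\ell(x)-\ell(p)\to0$. Since $\ell\to\infty$, this gives
$$\chi(x)\ge\chi(p)-o(1).\tag{27}$$
If $\chi(x)=0$, then (iii) follows from (24), (25) and (27).

Otherwise, the Lipschitz estimate in Step 3 gives $w(p)=w(y,r(p))+o(1)$.

* In Case A, monotonicity and slow variation in $s$ give $w(y,r(p))\le w(x)+o(1)$.
* In Case B, $h(y)$ is a scale and is $O(r(p))$, so $w(y,r(p))\le\eta(y)[h]+o(1)$.

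In both cases, (14) yields $\zeta^*(x)[h]\ge w(p)-o(1)$. Together with (25) and (26), this gives
$$\zeta(x)[h]\ge\Lambda+\chi(x)\,(w(p)-\Lambda)^+-o(1).$$
Now (iii) follows from (24) and (27). □

### 4.4. End of the proof

Let $\mathcal L=\{h_i:i\in I\}$, and let $\mathcal H$ contain these functions and $\|x\|$. By Lemma 3, there is a closed definable set $Y\ni0$ of dimension less than $n$, off which each $h\in\mathcal L$ is smooth and $\|\nabla h\|=O(h/d_Y)$. Take $R,V,\zeta$ from Lemma 7, and let $A$ be the Lipschitz constant of $v$.

Let $x\notin Y$ and $h(x)>0$, and put $\omega=\langle v(x),\nabla h(x)\rangle/h(x)$. By (ii), $\omega=\zeta[h]+o(1)$. By (i) and (ii), $\zeta[\|\cdot\|]=1+o(1)$. Since $h(x)=O(\|x\|)$, radiality gives
$$\omega\ge1-o(1).\tag{28}$$

Next, consider a sequence of such points $x$ and of points $x'$, with $(\|x\|+\|x'\|)/R\to0$ and $\rho:=\|x'-x\|>\varepsilon h(x)$. On $B(0,2)$, define
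$$W(u)=\rho^{-2}\big(V(x+\rho u)-V(x)-\rho\langle v(x),u\rangle\big).$$
Along a subsequence, $\omega\to\omega_\infty$, and $W$ converges in $C^1$ to a function $W_\infty$ with Lipschitz gradient. We may also assume that the sets $(Y-x)/\rho$ converge locally to a closed, possibly empty, set $Y_\infty$. This set has measure zero, because $Y$ lies in boundedly many Lipschitz graphs of dimension less than $n$ with a uniform Lipschitz constant.

By (iii), $D^2W\le(\omega_\infty+o(1))I$ on compact subsets of $B(0,2)\setminus Y_\infty$. Hence $D^2W_\infty\le\omega_\infty I$ almost everywhere, and $W_\infty(u)\le\frac12\omega_\infty\|u\|^2$. Therefore
$$V(x')-V(x)-\langle v(x),x'-x\rangle\le\tfrac12(\omega+o(1))\rho^2.\tag{29}$$

Replace $R$ by a sufficiently small constant multiple, depending on $\varepsilon$, and translate the origin back to $a$. Then (i) gives (7). At points off the translate of $Y$, with $\xi=\nabla f_i(x)$, formulas (28) and (29) give $\omega\ge1-\varepsilon$ and (8).

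Both inequalities are affine in $\xi$, and the condition $\|x'-x\|>\varepsilon f_i(x)$ is open. The generalized gradient is the convex hull of the limits of gradients taken outside any given null set [9, Theorem 2.5.1]. So the inequalities extend to all $x$ in the ball with $f_i(x)>0$ and all $\xi\in\partial f_i(x)$. □

## 5. Comments, applications and examples

### 5.1. The bound 2 is sharp

On $\mathbb R$, let $f(x)=\min(|x|,|x-3|-1)$. This function is $1$-Lipschitz, and $C=\{0\}\cup[2,4]$ has interior points. With $M=1$ and $\lambda_k=2f(x^k)$, every $x^0$ with $0<|x^0|<1$ generates the cycle $x^0,-x^0,x^0,\dots$, and $f$ is regular at both points. So Theorem 1(a) fails for $\delta=0$, even when $\operatorname{Int}C\neq\emptyset$. Theorem 1(b) supplies a local substitute for the interior hypothesis of [5].

### 5.2. The remaining hypotheses

Some restriction on the initial point is necessary, since the method can stay at an infeasible point where an active functional has a zero generalized gradient.

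Subanalyticity cannot simply be omitted. Bauschke and Noll [3] give two closed planar sets for which alternating projections have a continuum of cluster points.

The exponent $\gamma$ must depend on the problem. For $f(x)=|x|^q$ with $q>1$, SMFR iterates started near $0$ are of order $k^{-1/(2q-2)}$.

### 5.3. Classes of problems

The emplacement functionals $\sum_jc_{i,j}\|x-y^{i,j}\|-c_{i,0}$ of [5] are semialgebraic. Corollary 1(a) applies to them for prices of either sign. Their envelope need not be convex, and the iterates need not avoid the points $y^{i,j}$.

Theorem 1 also covers the subgradient projection method. There $\lambda_{k,i}=\mu_{k,i}f_i^+(x^k)/\|\xi_i^k\|^2$ for violated constraints, with $\mu_{k,i}\in[\delta,2-\delta]$ and proper or almost cyclic weights. Near a solution, Theorem 2 shows that these $\xi_i^k$ are nonzero. Condition (6) is checked as in Corollary 2.

### 5.4. Limitations

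Theorem 1 is local, and the proof gives no explicit size for $U$ and no explicit value of $\gamma$. The global statement, Corollary 1(b), needs a bounded level set, the absence of infeasible critical points in it, and a large $M$. Our results do not contain the theorem of [5] for convex envelopes of functionals that are not subanalytic. We do not know whether the convergence assertion holds in every o-minimal structure. For that setting the published stability results known to us, such as [15], concern constant step sizes.
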